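# Density of Henig proper solutions in set optimization with the set criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove density theorems of Arrow–Barankin–Blackwell type for set optimization problems with the lower set less relation, when the objective map has a compact graph. The approximating solutions are Henig proper in a strong sense: one dilating cone and finitely many image points certify their minimality. In finite dimensions, density holds for all such problems definable in a structure on the real field if and only if the structure defines no Cantor set. In particular, it holds for semialgebraic problems, without convexity. For continuous o-minimal problems, the values of these solutions contain an open dense subset of the minimal values. On a compact convex feasible set, density holds for all cone-convex objectives if and only if the set has finite dimension $n$. In that case $2n$ image points suffice, and this number is optimal. Finally, we answer in Banach spaces a question of Huerga, Jiménez and Novo on dilating cones.

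**Keywords** Set optimization · Set criterion of solution · Henig proper efficiency · Density theorem · Vectorization · Definable sets

**Mathematics Subject Classification** 03C64 · 49J53 · 90C29

## 1 Introduction

A notion of proper efficiency should discard anomalous solutions while keeping enough solutions to approximate all efficient ones. In vector optimization, the second requirement is met by the theorem of Arrow, Barankin and Blackwell [1] and its nonconvex versions, due to Henig [11] and to Borwein and Zhuang [2]. Recent extensions and limitations can be found in [4,10].

With the set criterion of Kuroiwa [17], whole values of a set-valued map are compared. Huerga, Jiménez and Novo [15] brought Henig proper efficiency into this setting. They proposed several definitions and asked which one is more suitable. For a class of polyhedral cones, Huerga, Miglierina, Molho and Novo [16] proved the equivalence of notions of Henig and Geoffrion type and characterized them by scalarization. We are not aware of a density theorem for proper solutions with the set criterion.

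There is an obstacle with no counterpart for vectors. Two sets that are incomparable for the ordering cone $K$ may be equivalent for a dilating cone $K'$. A solution that is minimal for $K'$ can therefore have a competitor which loses nothing according to $K'$ and gains something according to $K$. This is the kind of anomaly that Henig's definition is meant to exclude. The notion $\mathrm{He3}_l$, suggested but not studied in [15, Remark 3.4], does exclude it. However, the classical density argument does not produce such solutions, and we will see that compactness, continuity and convexity together do not ensure their existence.

A related issue is whether a minimal solution can be recognized from finitely many points of its value. Eichfelder, Quintana and Rocktäschel [7] replace the set problem by vector problems involving $p$ image points. Their scheme approximates the weak minimal solutions, and they prove exactness results for special classes of maps. Still, an efficient solution of these vector problems need not be a minimal solution of the set problem [7, Example 3.3].

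We treat both issues together, for maps with a compact graph. We consider solutions in $\mathrm{He3}_l$ that are certified by finitely many image points, and we determine when they are dense among the minimal solutions.

- In finite dimensions, they are dense for all problems definable in a given structure on the real field exactly when that structure defines no Cantor set (Theorem 4.1). This covers semialgebraic and, more generally, o-minimal problems. Neither convexity nor lower semicontinuity is assumed.
- For continuous o-minimal problems, only a nowhere dense set of minimal values is lost (Theorem 4.2).
- They are dense for all cone-convex problems on a compact convex set exactly when that set is finite-dimensional (Theorems 5.1 and 5.2).

In both characterizations, when the condition fails there is a problem with two criteria for which $\mathrm{He3}_l$ is empty.

Section 2 collects notation and tools. Section 3 introduces the solutions under study. Nonconvex and convex problems are treated in Sections 4 and 5, respectively. Section 6 answers, in Banach spaces, the open question of [15, Remark 3.3(iii)]. Section 7 contains the conclusions.

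## 2 Preliminaries and basic results

Let $X$ and $Y$ be real normed spaces. We write $\bar{\mathbb B}$ for the closed unit ball and $d_H$ for the Hausdorff distance. Continuity of a set-valued map refers to $d_H$.

Throughout, $K\subset Y$ is a nontrivial pointed closed convex cone with a base $\Theta$, that is, a convex set with $K=\operatorname{cone}\Theta$ and $\delta:=d(0,\Theta)>0$. Its positive polar cone is $K^+$. For $0<\eta<\delta$, the Henig dilating cone is
$$K_\eta:=\operatorname{cl}\operatorname{cone}(\Theta+\eta\bar{\mathbb B})=\operatorname{cone}\operatorname{cl}(\Theta+\eta\bar{\mathbb B}).$$
Let $\mathcal H_K$ be the family of pointed convex cones $K'$ with $K\setminus\{0\}\subset\operatorname{int}K'$. Let $K^\Delta$ be the set of $y^*\in Y^*$ with $\inf_\Theta y^*>0$.

We have $K_\eta\in\mathcal H_K$ and $K^\Delta=\bigcup_\eta K_\eta^+\setminus\{0\}\ne\emptyset$ (see [15, Section 2]). Since $K^++K^\Delta\subset K^\Delta$, the set $K^\Delta$ is norm dense in $K^+$. Consequently $\bigcap_\eta K_\eta=K$.

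If $K$ has a compact base, and in particular if $Y$ is finite-dimensional, then
$$\forall K'\in\mathcal H_K\ \ \exists\eta\in(0,\delta):\quad K_\eta\subset K'. \tag{1}$$
This condition is studied in Section 6.

### 2.1 Solution concepts

In Sections 2–5, *the set $S\subset X$ is nonempty, and $F:S\rightrightarrows Y$ has nonempty values and a compact graph*. Thus $S$ and $F(S):=\bigcup_{x\in S}F(x)$ are compact.

Recall that $A\le_K^lA'$ means $A'\subset A+K$. We abbreviate
$$\Phi(x):=F(x)+K,\qquad x\preceq x'\iff F(x)\le_K^lF(x')\iff\Phi(x')\subset\Phi(x).$$
A point $x_0\in S$ is a minimal solution, written $x_0\in\mathrm{Min}_l(F,S,K)$, if $x\preceq x_0$ implies $x_0\preceq x$. Put $\mathrm E_l(x_0):=\{x\in S:\Phi(x)=\Phi(x_0)\}$. When $x_0$ is minimal, we call this set a *class*.

**Definition 2.1** ([15]) Let $x_0\in S$.

(i) $x_0\in\mathrm{He2}_l(F,S,K)$ if $x_0$ is minimal both for $K$ and for some $K'\in\mathcal H_K$.

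(ii) $x_0\in\mathrm{He3}_l(F,S,K)$ if, for some $K'\in\mathcal H_K$, the relation $F(x)\le^l_{K'}F(x_0)$ implies $x_0\preceq x$.

(iii) $x_0\in\mathrm{sHe}_l(F,S,K)$ if, for some $K'\in\mathcal H_K$, the relation $F(x)\le^l_{K'}F(x_0)$ implies $x\in\mathrm E_l(x_0)$.

Clearly $\mathrm{sHe}_l\subset\mathrm{He3}_l\subset\mathrm{He2}_l$.

**Definition 2.2** A sequence $(x_j)$ in $S$ *approximates* a minimal solution $x_0$ if
$$d(x_j,\mathrm E_l(x_0))\to0\quad\text{and}\quad d_H(\Phi(x_j),\Phi(x_0))\to0.$$
A set of minimal solutions is *dense* if every minimal solution is approximated by a sequence in that set.

### 2.2 Definable sets

A *structure on the real field* is a collection $\mathcal R$ of subsets of the spaces $\mathbb R^q$ that contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections [6]. Its members are called *definable*. A map, or a family of sets, is definable if its graph is. Any set described in terms of definable sets with finitely many quantifiers over real variables is definable, and we use this fact freely.

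A *Cantor set* is a nonempty compact subset of $\mathbb R$ without interior points or isolated points. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. The semialgebraic sets form such a structure, and it remains o-minimal after adding restricted analytic functions and the exponential [6]. An o-minimal structure defines no Cantor set, and many other structures have this property too [12, Section 1].

A *chart* of $Z\subset\mathbb R^q$ is a nonempty relatively open subset that some coordinate projection maps homeomorphically onto an open box of $\mathbb R^k$, with $0\le k\le q$.

The next lemma is known. Part (i) is a form of the strong Baire category theorem of [9]. Parts (ii) and (iii) follow from the work of Hieronymi and Walsberg [14, Sections 4 and 5], and we include short proofs of the forms that we need.

**Lemma 2.1** *Suppose that $\mathcal R$ defines no Cantor set.*

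*(i) The union of a definable increasing family $(A_r)_{r>0}$ of nowhere dense subsets of $\mathbb R^k$ is nowhere dense.*

*(ii) Every nonempty closed definable set $Z$ has a chart.*

*(iii) If, in addition, $G:Z\rightrightarrows\mathbb R^n$ is definable, with closed graph and bounded range, then $Z$ has a chart on which $G$ is lower semicontinuous. Empty values are allowed.*

*Proof* (i) In a structure on the real field that does not define every compact set, the union of a definable increasing family of compact sets either has interior or is nowhere dense [9, Theorems C and 4.1]. Apply this and Baire's theorem to the sets $\operatorname{cl}A_r\cap r\bar{\mathbb B}$.

(ii) We may assume that $Z$ is compact. Otherwise, work with the closure of its intersection with an open ball, and shrink the resulting chart so that it lies in the ball.

A nonempty compact definable set whose projections onto all axes have empty interior has an isolated point. Indeed, its first projection is not a Cantor set, so it has an isolated point. Pass to the fibre over that point and repeat with the other coordinates.

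Choose a maximal set $J$ of coordinates such that the projection $\pi_J(Z)$ has interior. If $J=\emptyset$, an isolated point is a chart. Otherwise, $\pi_{J\cup\{j\}}(Z)$ is nowhere dense for each $j\notin J$. By the Kuratowski–Ulam theorem and the previous paragraph, for a nonmeager set of points $z$, the fibre of $Z$ over $z$ has an isolated point. This point lies in an open rational box $V$ whose closure contains no other point of the fibre. A single box $V$ serves for a set $\Sigma$ of points $z$ that is dense in some open box $D$.

The compact set $Z\cap\operatorname{cl}V$ has a nonempty fibre over every $z\in D$. The points of $D$ whose fibre has diameter at least $1/r$ form a relatively closed set disjoint from $\Sigma$. By (i), after shrinking $D$, all fibres are singletons $\{g(z)\}$. The map $g$ is continuous by compactness, and $g(z)\in V$ for $z\in\Sigma\cap D$. Shrink $D$ again so that $g(D)\subset V$. Then $Z\cap V\cap\pi_J^{-1}(D)$ is a chart.

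(iii) Identify a chart with a box $D$. Let $A_r$ be the set of $z\in D$ for which some $x\in G(z)$ satisfies $d(x,G(z'))>1/r$ at points $z'$ arbitrarily close to $z$. Cover the range of $G$ by finitely many closed balls $C_i$ of diameter at most $1/r$. Then $A_r$ is covered by the boundaries of the relatively closed sets $\{z\in D:G(z)\cap C_i\neq\emptyset\}$, so it is nowhere dense. By (i), a smaller box misses every $A_r$. ∎

## 3 Finitely determined Henig proper solutions

**Definition 3.1** A point $x_0\in S$ is a *finitely determined Henig proper solution*, written $x_0\in\mathrm{fHe}_l(F,S,\Theta)$, if there are $\eta\in(0,\delta)$ and a finite set $B\subset F(x_0)$ such that
$$x\in S,\quad B\subset F(x)+K_\eta\quad\Longrightarrow\quad x_0\preceq x. \tag{2}$$
The solution has *order $p$* if $B$ can be chosen with at most $p$ points.

When $Y$ is finite-dimensional, (1) shows that this notion depends neither on the base nor on the norm.

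**Proposition 3.1** *Let $x_0$ satisfy (2).*

*(i) We have $x_0\in\mathrm{He3}_l(F,S,K)$, and $x_0$ is minimal for every convex cone $K'$ with $K\subset K'\subset K_\eta$.*

*(ii) One can choose $B=\{b_1,\dots,b_p\}$ so that $(b_1,\dots,b_p)$ is an efficient point of $\bigcup_{x\in S}F(x)^p$ for the cone $(K_\eta)^p$.*

*Moreover, for a single-valued map, $\mathrm{fHe}_l$ is the usual set of Henig proper solutions with respect to $\Theta$.*

*Proof* (i) If $F(x_0)\subset F(x)+K'$, then (2) gives $F(x)\subset F(x_0)+K\subset F(x_0)+K'$.

(ii) By compactness, each $b_i$ can be replaced by a $K_\eta$-efficient point of $F(x_0)$ lying in $b_i-K_\eta$. This preserves (2). Suppose that $y_i\in F(x)\cap(b_i-K_\eta)$ for all $i$. By (2), $y_i\in b_i'+K$ for some $b_i'\in F(x_0)$. Efficiency and pointedness give $b_i'=y_i=b_i$.

For a single-valued map $f$, we may take $B=\{f(x_0)\}$. Since $K_\eta$ is pointed, (2) then says that $f(S)\cap(f(x_0)-K_\eta)=\{f(x_0)\}$. ∎

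By part (ii), these solutions also solve one of the vector problems of [7].

We now describe them through subsets of $S$. Put $T:=Y\times[2,+\infty)$, and for $\tau=(b,s)\in T$ define the *test*
$$H_\tau:=\{x\in S:\ b\in F(x)+K_{\delta/s}\}.$$
Tests are compact. If $x\in H_\tau$ and $x'\preceq x$, then $x'\in H_\tau$. A nonempty intersection of finitely many tests is called a *finite section*.

**Lemma 3.1** *Let $x_0\in S$ and let $L$ be a finite section.*

*(i) The set $\{x:x\preceq x_0\}$ is the intersection of the tests containing $x_0$.*

*(ii) For each $x\in L$ there is a minimal solution $x'\in L$ with $x'\preceq x$. Every class that meets $L$ is contained in $L$.*

*(iii) If a class $c$ is contained in $L$ and in an open set $U$, there is a finite section $L'$ with $c\subset L'\subset L\cap U$.*

*(iv) If $x_0\in L$ and $L$ is an intersection of $p$ tests, there are $\eta$ and $B\subset F(x_0)$ with $|B|\le p$ and $\{x:B\subset F(x)+K_\eta\}\subset L$. In particular, if $L$ contains only one class, that class lies in $\mathrm{fHe}_l(F,S,\Theta)$.*

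*Proof* (i) Suppose that $x$ lies in every test containing $x_0$. For $b\in F(x_0)$, the compact sets $F(x)\cap(b-K_\eta)$ are nonempty and nested. Hence $b\in F(x)+K$. The other inclusion was noted above.

(ii) The sets in (i) are compact, so Zorn's lemma gives a minimal solution below $x$. Both assertions follow because $L$ contains every point below one of its points.

(iii) By (i), $c$ is the intersection of the tests containing it. By compactness, finitely many of them have their intersection in $U$.

(iv) For each test $H_{(b_i,s_i)}$ defining $L$, choose $b_i'\in F(x_0)\cap(b_i-K_{\delta/s_i})$. Take $B=\{b_1',\dots,b_p'\}$ and $\eta=\min_i\delta/s_i$. If $x_0$ belongs to the only class in $L$, then (ii) gives $x_0\preceq x$ for all $x\in L$. ∎

**Lemma 3.2** *A sequence $(x_j)$ approximates a minimal solution $x_0$ under either of the following conditions.*

*(i) $F(x_0)\subset A+K$ for every compact set $A$ that is the Hausdorff limit of a subsequence of $(F(x_j))$.*

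*(ii) $B_j\subset F(x_j)+K_{\eta_j}$, where $\eta_j\to0$, $B_j\subset F(x_0)$ and $d_H(B_j,F(x_0))\to0$.*

*Proof* (i) Every subsequence has a further subsequence with $x_j\to x^*$ and $F(x_j)\to A$. Since the graph is closed, $A\subset F(x^*)$. Therefore $\Phi(x_0)\subset A+K\subset\Phi(x^*)$, and minimality makes the three sets equal. Thus $x^*\in\mathrm E_l(x_0)$ and $d_H(\Phi(x_j),\Phi(x_0))\le d_H(F(x_j),A)\to0$.

(ii) Let $F(x_j)\to A$ along a subsequence, and let $y\in F(x_0)$. Choose $b_j\in B_j$ with $b_j\to y$, and $y_j\in F(x_j)\cap(b_j-K_{\eta_j})$. A cluster point $a$ of $(y_j)$ lies in $A$ and satisfies $y-a\in\bigcap_\eta K_\eta=K$. Now apply (i). ∎

*Remark 3.1* The classical argument with dilating cones [2,11] shows that the weaker notion $\mathrm{He2}_l$ is always dense. Choose a $K_\eta$-minimal solution $x$ with $F(x)\le^l_{K_\eta}F(x_0)$, and then a $K$-minimal solution $x'\preceq x$. The point $x'$ is still $K_\eta$-minimal, and Lemma 3.2(ii) applies as $\eta\to0$. This argument leaves untouched the ties created by the dilation.

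At the other extreme, strict solutions can be absent in very simple problems.

*Example 3.1* Let $S=[0,1]$, $K=\mathbb R^2_+$ and
$$F(x)=\{(y_1,y_2):-1\le y_1\le-x,\ y_1^2\le y_2\le1\}.$$
The graph is convex and semialgebraic, and $0$ is the only minimal solution. Put $\gamma(s):=(-s,s^2)$. For any $K'\in\mathcal H_K$ and all sufficiently small $t>0$,
$$\gamma(s)-\gamma(t)=(t-s)(1,-s-t)\in K'\qquad(0\le s\le t). \tag{3}$$
Hence $F(t)\le^l_{K'}F(0)$ for small $t>0$, and $\mathrm{sHe}_l(F,S,K)=\emptyset$. On the other hand, $0\preceq x$ for all $x$, so $0\in\mathrm{fHe}_l(F,S,\Theta)$.

## 4 Density for nonconvex problems

In this section $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean spaces, and $\Theta$ is a compact hyperplane section of $K$. The problem is called *definable* if $F$ and $K$ are definable.

In that case, the set $\{(\tau,x):x\in H_\tau\}$ is definable. It is also closed. Indeed, the graph of $F$ is compact, and for $\eta\le\delta/2$ each element of $K_\eta$ has the form $\lambda(\theta+\eta u)$, with $\theta\in\Theta$ and $u\in\bar{\mathbb B}$, and has norm at least $\lambda\delta/2$.

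The following proposition is the main step.

**Proposition 4.1** *Suppose that the problem is definable in a structure that defines no Cantor set. Then every finite section $L_0$ contains a finite section with only one class.*

*Proof* Call $(L,Q)$ a *pair* if $L\subset L_0$ is a finite section and $Q\subset L$ is a compact definable set that meets every class in $L$. For example, $(L_0,L_0)$ is a pair.

Let $k$ be the least integer for which there are a pair $(L,Q)$ and a coordinate projection $\pi:\mathbb R^n\to\mathbb R^k$ that is injective on $Q$. Fix such $L$, $Q$ and $\pi$. If $k=0$, then $Q$ is a singleton and we are done. We assume $k\ge1$ and derive a contradiction.

*Step 1. If $(L',Q')$ is a pair with $Q'\subset Q$, then $\pi(Q')$ has nonempty interior.*

In this step, "class" means a class contained in $L'$. Call a compact set $Z$ *negligible* if every open set that contains a class also contains a class disjoint from $Z$. Compact subsets and finite unions of negligible sets are negligible. The set $Q'$ is not negligible. Put
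$$Q^*:=\{x\in Q':\ \text{for every }r>0,\ Q'\cap(x+r\bar{\mathbb B})\text{ is not negligible}\}.$$
This set is compact. It is definable, because classes are parametrized by minimal solutions, and the open sets in the definition can be restricted to $\varepsilon$-neighbourhoods of classes. A finite covering shows that every compact subset of $Q'\setminus Q^*$ is negligible. In particular, $Q^*\neq\emptyset$.

Suppose that $\pi(Q')$ has empty interior. By Lemma 2.1(ii), $\pi(Q^*)$ has a chart, necessarily of dimension $k'<k$. So there is a closed ball $C$, centred in $Q^*$, such that a coordinate projection onto $\mathbb R^{k'}$ is injective on $Q^*\cap C$. Since $Q'\cap C$ is not negligible, there is an open set $U$ containing a class such that every class in $U$ meets $Q'\cap C$.

We claim that every class $c\subset U$ meets $Q^*\cap C$. Otherwise, choose an open set $U'$ with $c\subset U'\subset U$ whose closure misses $Q^*\cap C$. Then $Q'\cap C\cap\operatorname{cl}U'$ is a compact subset of $Q'\setminus Q^*$, so it is negligible. But it meets every class in $U'$, which is impossible.

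By Lemma 3.1(iii), there is a finite section $L''\subset L'\cap U$. By the claim, $(L'',Q^*\cap C\cap L'')$ is a pair. This contradicts the choice of $k$ and proves Step 1.

For each class $c\subset L$, take the lexicographically least point of the compact set $c\cap Q$. These points form a definable set $P$. Put $P_\tau:=P\cap H_\tau$.

*Step 2. Every nonempty closed definable set $Z\subset T$ has a nonempty relatively open subset on which $P_\tau$ is constant.*

By Lemma 2.1(iii), $Z$ has a chart $W$ on which $\tau\mapsto\pi(Q\cap H_\tau)$ is lower semicontinuous. For a finite section $L'\subset L$, consider
$$W(L'):=\{\tau\in W:H_\tau\cap L'\neq\emptyset\}.$$
By compactness of $L'$, this set is closed in $W$.

It is also open. If $\tau\in W(L')$, then $(L'\cap H_\tau,\,Q\cap L'\cap H_\tau)$ is a pair. By Step 1, $\pi(Q\cap L'\cap H_\tau)$ contains a nonempty open set $O$. For $\tau'\in W$ near $\tau$, the set $\pi(Q\cap H_{\tau'})$ meets $O$, and $O\subset\pi(Q\cap L')$. Since $\pi$ is injective on $Q$, the test $H_{\tau'}$ meets $L'$.

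As $W$ is connected, $W(L')$ is either empty or equal to $W$. By Lemma 3.1(ii)–(iii), a class $c\subset L$ lies in $H_\tau$ if and only if $H_\tau$ meets every finite section $L'$ with $c\subset L'\subset L$. This condition does not depend on $\tau\in W$, which proves Step 2.

Define the nowhere dense sets $N_\tau:=\operatorname{bd}\operatorname{cl}\pi(P_\tau)\subset\mathbb R^k$. For $A\subset T$, write $N(A):=\bigcup_{\tau\in A}N_\tau$.

*Step 3. The set $N(T)$ is nowhere dense.*

Let $Z$ be the set of $\tau\in T$ such that $N(T\cap C)$ is somewhere dense for every open ball $C$ centred at $\tau$. This set is closed and definable. A finite covering shows that $N(A)$ is nowhere dense for every compact $A\subset T\setminus Z$. The compact sets
$$A_r:=\{\tau\in T:\|\tau\|\le r,\ d(\tau,Z)\ge1/r\}$$
form a definable increasing family with union $T\setminus Z$, where $d(\tau,\emptyset)=+\infty$. By Lemma 2.1(i), $N(T\setminus Z)$ is nowhere dense.

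If $Z\ne\emptyset$, Step 2 gives an open ball $C$, centred in $Z$, such that $N_\tau$ is constant on $Z\cap C$. Then
$$N(T\cap C)\subset N(Z\cap C)\cup N(T\setminus Z)$$
is nowhere dense, contrary to the definition of $Z$. So $Z=\emptyset$, and Step 3 follows.

*Step 4. Conclusion.*

Since $(L,\operatorname{cl}P)$ is a pair, Steps 1 and 3 give an open ball $D\subset\operatorname{cl}\pi(P)$ disjoint from $N(T)$. As $k\ge1$, there are distinct $x,x'\in P$ whose projections lie in $D$. They belong to different classes. By Lemma 3.1(i), some test $H_\tau$ contains $x$ but not $x'$.

The set $\operatorname{cl}\pi(P_\tau)$ contains $\pi(x)$. It does not contain $\pi(x')$, because it lies in $\pi(Q\cap H_\tau)$. The connected set $D$ must therefore meet its boundary $N_\tau$, a contradiction. ∎

We can now state the main result.

**Theorem 4.1** *For a structure $\mathcal R$ on the real field, the following statements are equivalent.*

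*(i) $\mathcal R$ defines no Cantor set.*

*(ii) For all $n,m$ and every definable problem with compact graph, $\mathrm{fHe}_l(F,S,\Theta)$ is dense in $\mathrm{Min}_l(F,S,K)$.*

*(iii) $\mathrm{He3}_l(F,S,\mathbb R^2_+)\ne\emptyset$ whenever $S\subset\mathbb R$ and $F:S\rightrightarrows\mathbb R^2$ is continuous and definable, with compact graph.*

*Proof* (i)⇒(ii). Let $x_0$ be minimal, and let $B_j\subset F(x_0)$ be a finite $1/j$-net of $F(x_0)$. The set $\bigcap_{b\in B_j}H_{(b,j+1)}$ contains $x_0$, so it is a finite section. By Proposition 4.1 and Lemma 3.1(iv), it contains a point $x_j\in\mathrm{fHe}_l(F,S,\Theta)$. Apply Lemma 3.2(ii).

(ii)⇒(iii). Minimal solutions exist, and $\mathrm{fHe}_l\subset\mathrm{He3}_l$.

(iii)⇒(i). Suppose that $S$ is a definable Cantor set. We may assume $S\subset[0,1]$. As in [13], we use the lengths of its gaps (its bounded complementary intervals) as definable indices. The distinct lengths form a sequence $\lambda_1>\lambda_2>\cdots$ tending to $0$.

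For $x\in S$, consider the right endpoints, not exceeding $x$, of the gaps of length at least $\lambda_j$. Let $p_j(x)$ be the largest of them, or $0$ if there is none. Each $p_j$ is locally constant on $S$. These functions separate the points of $S$, since there is a gap between any two points. With $\gamma$ as in Example 3.1, put
$$s_j(x):=\lambda_{j+1}+(\lambda_j-\lambda_{j+1})\frac{1+p_j(x)}3,\qquad F(x):=\{(0,0)\}\cup\{\gamma(s_j(x)):j\ge1\}.$$
The map $F$ is continuous and has a compact graph. It is definable, because the set of lengths and the map $\lambda_j\mapsto\lambda_{j+1}$ are definable, and $p_j(x)$ is a definable function of $(\lambda_j,x)$.

The points $\gamma(s)$, $s\ge0$, are pairwise incomparable for $K=\mathbb R^2_+$. Each value $F(x)$ has exactly one point with parameter in $(\lambda_{j+1},\lambda_j)$. Hence $x\preceq x'$ only if $x=x'$.

Fix $x\in S$ and $K'\in\mathcal H_K$. Choose $j$ so large that (3) holds for all $t\le\lambda_j$. Since $x$ is not isolated, some $x'\ne x$ satisfies $s_i(x')=s_i(x)$ for all $i\le j$. By (3), $F(x)\subset F(x')+K'$, although $x\not\preceq x'$. Therefore $\mathrm{He3}_l(F,S,K)=\emptyset$. ∎

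Thus, if density fails for a finite-dimensional problem with compact graph, a Cantor set can be built from that graph, the cone $K$ and semialgebraic sets by finitely many Boolean operations, products and projections.

For continuous o-minimal problems we can say more. We use cell decomposition, definable choice and generic smoothness of definable maps [6], together with two classical results.

- *Steinitz's theorem* [5]. If a set generates $\mathbb R^k$ as a convex cone, then at most $2k$ of its elements already do so.
- *The Bony–Brezis theorem* [18]. Let $C$ be relatively closed in an open set of $\mathbb R^k$. A unit vector $\nu$ is an *exterior normal* to $C$ at $z\in C$ if, for some $\rho>0$, the open ball with centre $z+\rho\nu$ and radius $\rho$ misses $C$. If a locally Lipschitz vector field $v$ satisfies $\langle v(z),\nu\rangle\le0$ for all such $z$ and $\nu$, then its forward trajectories starting in $C$ remain in $C$.

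**Theorem 4.2** *Suppose that the problem is definable in an o-minimal structure and that $F$ is continuous, with compact graph. Equip $\mathcal M:=\{\Phi(x):x\in\mathrm{Min}_l(F,S,K)\}$ with the metric $d_H$. There is an open dense set $\mathcal G\subset\mathcal M$ such that every $x_0$ with $\Phi(x_0)\in\mathcal G$ has the following properties.*

*(i) $x_0\in\mathrm{fHe}_l(F,S,\Theta)$.*

*(ii) There are $\eta\in(0,\delta)$, $\varepsilon>0$ and $B\subset F(x_0)$ with $|B|\le2n$ such that (2) holds for all $x$ with $d_H(\Phi(x),\Phi(x_0))<\varepsilon$.*

*Proof* Let $P$ be the definable set of the lexicographically least points of all classes. We first show that $P$ is a finite union of cells $M$ with the following property:

(∗) each $x\in M$ is an isolated point of $M\cap L$, for some intersection $L$ of at most $2n$ tests.

This is clear for cells of dimension $0$. Let $M\subset P$ be a cell of dimension $k\ge1$. Identify it, by a coordinate projection, with an open subset of $\mathbb R^k$. For $z\in M$, let $\mathcal N(z)$ be the set of exterior normals at $z$ to all the sets $M\cap H_\tau$ that contain $z$. Call $z$ *regular* if $\mathcal N(z)$ generates $\mathbb R^k$ as a convex cone. The set of regular points is definable.

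Suppose that the irregular points have interior. At each of them there is a unit vector $v(z)$ with $\langle v(z),\nu\rangle\le0$ for all $\nu\in\mathcal N(z)$. We can choose $v$ definable, and hence of class $C^1$ on some ball. By the Bony–Brezis theorem, a trajectory $z(t)$ of $v$ in this ball remains in every test that contains $z(0)$. For small $t>0$ we get $z(t)\preceq z(0)$ and $z(t)\ne z(0)$, which is impossible in $P$. So the irregular points form a set of dimension less than $k$.

If $z$ is regular, choose at most $2k$ normals $\nu_i\in\mathcal N(z)$ that generate $\mathbb R^k$, with associated tests $H_{\tau_i}$ and a common radius $\rho$. There is $a>0$ such that every $z'\in M\cap\bigcap_iH_{\tau_i}$ satisfies
$$a\|z'-z\|\le\max_i\langle\nu_i,z'-z\rangle\le\frac{\|z'-z\|^2}{2\rho}.$$
Hence $z$ is isolated in this intersection. Every cell consisting of regular points of $M$ therefore satisfies (∗). Induction on the dimension gives the required decomposition of $P$.

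The metric space $\mathcal V:=\{\Phi(x):x\in S\}$ is compact. The complement of $\mathcal M$ in $\mathcal V$ is the union over $j$ of the closed sets
$$\{A\in\mathcal V:\ \exists A'\in\mathcal V,\ A\subset A',\ d_H(A,A')\ge1/j\}.$$
So $\mathcal M$ is a $G_\delta$ subset of $\mathcal V$, and hence a Baire space. Write $P$ as a countable union of compact sets $Q_j$, each contained in a cell satisfying (∗). Let $\mathcal G$ be the union of the interiors in $\mathcal M$ of the compact sets $\{\Phi(x):x\in Q_j\}$. Then $\mathcal G$ is open and dense.

Let $\Phi(x_0)$ belong to the $j$th of these interiors. Take $\bar x\in Q_j\cap\mathrm E_l(x_0)$, and let $L$ be given by (∗) for $\bar x$. We claim that, for some $\varepsilon>0$,
$$x\in L,\quad d_H(\Phi(x),\Phi(x_0))<\varepsilon\quad\Longrightarrow\quad x_0\preceq x. \tag{4}$$

Let $x_i\in L$ with $\Phi(x_i)\to\Phi(x_0)$. Choose $x_i'\in P\cap L$ with $x_i'\preceq x_i$. Every cluster point of $(\Phi(x_i'))$ contains $\Phi(x_0)$, and so equals it by minimality. Since $\Phi$ is injective on $P$, we have $x_i'\in Q_j$ for large $i$. As $\Phi$ is a homeomorphism of $Q_j$ onto its image, $x_i'\to\bar x$. By (∗), eventually $x_i'=\bar x$, and so $x_0\preceq x_i$. This proves (4).

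Lemma 3.1(iv) now gives (ii). By Lemma 3.1(iii), $x_0$ belongs to a finite section contained in $L\cap\{x:d_H(\Phi(x),\Phi(x_0))<\varepsilon\}$. By (4), this section contains only one class, which gives (i). ∎

*Remark 4.1* The bound in (ii) cannot hold globally. Let $S=\{1,\dots,p\}\subset\mathbb R$ and $F(i)=\{a_j:j\ne i\}$, where $p\ge2$ and the points $a_j$ are pairwise incomparable. Every point of $S$ is minimal, and (2) requires all $p-1$ points of its value.

## 5 Density for convex problems

We return to arbitrary normed spaces and assume that $S$ is convex. The map $F$ is *$K$-convex* if
$$\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+K$$
for all $x,x'\in S$ and $\lambda\in[0,1]$. Each $\Phi(x)$ is then closed and convex. In this setting no definability is needed, and the bound $2n$ is global.

**Theorem 5.1** *Let $S$ be a compact convex set of finite dimension $n$, and let $F$ be $K$-convex, with compact graph. Then the finitely determined Henig proper solutions of order $2n$ are dense in $\mathrm{Min}_l(F,S,K)$.*

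*Proof* The case $n=0$ is trivial. We may assume that $X=\mathbb R^n$ and that $S$ contains a ball $z+r\bar{\mathbb B}$. Choose $R>0$ with $F(S)\subset R\bar{\mathbb B}$.

The space of continuous functions on $F(S)$ is separable. So there are $y_i^*\in K^\Delta$, $i\ge1$, of norm at most $1$, whose restrictions to $F(S)$ are uniformly dense among the restrictions of the elements of $K^+$ of norm at most $1$. By separation, for nonempty compact sets $A,A'\subset F(S)$ with $A+K$ convex,
$$A'\subset A+K\iff\min_Ay_i^*\le\min_{A'}y_i^*\ \text{ for all }i. \tag{5}$$
The functions $\sigma_i(x):=\min_{F(x)}y_i^*$ are convex and lower semicontinuous, and $|\sigma_i|\le R$.

Fix a minimal solution $x_0$ and $\varepsilon\in(0,1)$. Put $\psi(t):=\max\{t,\varepsilon t\}$ and
$$\varphi_i(x):=2^{-i}\psi(\sigma_i(x)-\sigma_i(x_0))\qquad(x\in S),$$
with $\varphi_i=+\infty$ outside $S$. These functions are convex and lower semicontinuous, and $|\varphi_i|\le2^{1-i}R$ on $S$. Let $x_\varepsilon$ minimize $\sum_i\varphi_i$.

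*Step 1. There are $\xi_i\in\partial\varphi_i(x_\varepsilon)$ with $\sum_i\|\xi_i\|<\infty$ and $\sum_i\xi_i=0$.*

Put $\rho_N:=\sum_{i>N}\varphi_i$. The sum rule for finitely many functions gives $\xi_i^N\in\partial\varphi_i(x_\varepsilon)$ and $\zeta^N\in\partial\rho_N(x_\varepsilon)$ with $\sum_{i\le N}\xi_i^N+\zeta^N=0$. The subgradient inequalities on $z+r\bar{\mathbb B}$ yield
$$\langle\xi_i^N,z-x_\varepsilon\rangle+r\|\xi_i^N\|\le2^{2-i}R,\qquad\langle\zeta^N,z-x_\varepsilon\rangle+r\|\zeta^N\|\le2^{2-N}R.$$
Adding them gives $\sum_{i\le N}\|\xi_i^N\|\le4R/r$. Along a diagonal subsequence, $\xi_i^N\to\xi_i\in\partial\varphi_i(x_\varepsilon)$ for each $i$, and $\sum_i\|\xi_i\|\le4R/r$.

For $M\le N$ we have $-\sum_{i\le M}\xi_i^N\in\partial\rho_M(x_\varepsilon)$. Let first $N\to\infty$ and then $M\to\infty$. We find that $\nu:=-\sum_i\xi_i$ satisfies $\langle\nu,x-x_\varepsilon\rangle\le0$ on $S$. Replacing $\xi_1$ by $\xi_1+\nu$ proves Step 1.

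*Step 2. The point $x_\varepsilon$ has order $2n$.*

Let $V$ be the linear span of the $\xi_i$. A linear functional that is nonnegative at every $\xi_i$ vanishes at all of them, since their sum is $0$. Hence they generate $V$ as a convex cone. By Steinitz's theorem, a subfamily $(\xi_i)_{i\in I}$ with $|I|\le2n$ already does so.

Choose $\eta$ such that $y_i^*\in K_\eta^+$ for all $i\in I$. For $i\in I$, choose $b_i\in F(x_\varepsilon)$ with $\langle y_i^*,b_i\rangle=\sigma_i(x_\varepsilon)$.

Suppose that $b_i\in F(x)+K_\eta$ for all $i\in I$. For these indices, $\sigma_i(x)\le\sigma_i(x_\varepsilon)$, and so $\langle\xi_i,x-x_\varepsilon\rangle\le0$. It follows that $x-x_\varepsilon$ is orthogonal to $V$. Therefore $\varphi_i(x)\ge\varphi_i(x_\varepsilon)$ for *every* $i$. Since $\psi$ is strictly increasing, (5) gives $x_\varepsilon\preceq x$.

*Step 3. Approximation.*

We have $\sum_i\varphi_i(x_\varepsilon)\le0$, and the $i$th term is at least $-2^{1-i}\varepsilon R$. Hence
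$$\sigma_i(x_\varepsilon)\le\sigma_i(x_0)+2^{i+1}\varepsilon R.$$
Let $\varepsilon_j\to0$, and let $A$ be a compact Hausdorff limit of a subsequence of $(F(x_{\varepsilon_j}))$. Then $A+K$ is convex and $\min_Ay_i^*\le\sigma_i(x_0)$ for all $i$. By (5), $F(x_0)\subset A+K$. Lemma 3.2(i) completes the proof. ∎

The next lemma will show that both the dimension hypothesis and the number $2n$ are needed.

**Lemma 5.1** *Let $K=\mathbb R^2_+$, and let $(g_j)$ be a finite or infinite sequence of nonnegative continuous convex functions on a compact convex set $S$. There are a continuous map $F:S\rightrightarrows\mathbb R^2$ with compact convex graph and pairwise disjoint sets $\Gamma_j\subset\mathbb R^2$ with the following properties.*

*(i) $x\preceq x'$ if and only if $g_j(x)\le g_j(x')$ for all $j$.*

*(ii) The set $F(x)\setminus F(x')$ is covered by those $\Gamma_j$ for which $g_j(x')>g_j(x)$.*

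*(iii) For each $\eta$ there is $N$ such that $F(x')\le^l_{K_\eta}F(x)$ whenever $g_j(x')\le g_j(x)$ for all $j\le N$.*

*Proof* Use the Euclidean norm, and choose distinct unit vectors $u_j\in\operatorname{int}K$ tending to $(0,1)$. Choose $a_j\in(0,1)$ tending to $0$ so that the caps
$$\Gamma_j:=\{y\in\bar{\mathbb B}:\langle u_j,y\rangle\le-1+a_j\}$$
are pairwise disjoint. Choose $c_j>0$ with $c_jg_j\le a_j$ on $S$, and put
$$F(x):=\{y\in\bar{\mathbb B}:\ \langle u_j,y\rangle\ge-1+c_jg_j(x)\text{ for all }j\}.$$
The graph is compact and convex. The $j$th constraint removes points only from $\Gamma_j$. This gives (ii), and it gives continuity because the diameters of the caps tend to $0$. It also shows that $\min_{F(x)}\langle u_j,\cdot\rangle=-1+c_jg_j(x)$, from which (i) follows.

For (iii), note that $(0,1)\notin K_\eta^+$. So there is $N$ such that $\Gamma_j$ misses $-K_\eta^+$ for $j>N$. By separation, it suffices to prove that $\min_{F(x')}\langle u,\cdot\rangle\le\min_{F(x)}\langle u,\cdot\rangle$ for every unit vector $u\in K_\eta^+$.

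This is clear if $-u\in F(x')$. Otherwise, $-u$ violates the $j$th constraint of $F(x')$ for some $j\le N$. The disc cut by this constraint alone contains $F(x)$. On this cut disc, $\langle u,\cdot\rangle$ attains its minimum on the chord. The chord lies in $\Gamma_j$, and hence in $F(x')$. ∎

**Theorem 5.2** *For a nonempty compact convex subset $S$ of a normed space, the following statements are equivalent.*

*(i) $S$ is finite-dimensional.*

*(ii) For all $Y$, $K$, $\Theta$ and every $K$-convex map $F:S\rightrightarrows Y$ with compact graph, $\mathrm{fHe}_l(F,S,\Theta)$ is dense in $\mathrm{Min}_l(F,S,K)$.*

*(iii) $\mathrm{He3}_l(F,S,\mathbb R^2_+)\ne\emptyset$ for every continuous $F:S\rightrightarrows\mathbb R^2$ with compact convex graph.*

*Proof* By Theorem 5.1 and Proposition 3.1, only (iii)⇒(i) remains. Suppose that $S$ is infinite-dimensional. After a translation, $0\in S$. Choose linearly independent $w_i\in S$, and put $z:=\sum_i2^{-i-1}w_i\in S$. For every $v$ in the linear span of the $w_i$, we have $z+tv\in S$ when $|t|$ is small.

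By induction and the Hahn–Banach theorem, there are vectors $v_i$ in this span and functionals $\ell_i\in X^*$ with $\ell_i(v_i)=1$ and $\ell_i(v_j)=0$ for $j\ne i$. Rescale them so that $z+2^iv_i\in S$. Then $z+\sum_i\alpha_iv_i\in S$ for every sequence $(\alpha_i)$ in $[0,1]$. Apply Lemma 5.1 to
$$g_{2i-1}(x):=\max\{\ell_i(x-z),0\},\qquad g_{2i}(x):=\max\{1-\ell_i(x-z),0\}.$$

Fix $x\in S$ and $K'\in\mathcal H_K$. Choose $\eta$ with $K_\eta\subset K'$, and $N$ as in Lemma 5.1(iii). Put $q:=N+1$. For $i\ne q$, let $\alpha_i$ be the point of $[0,1]$ nearest to $\ell_i(x-z)$. At least one of $g_{2q-1}(x)$ and $g_{2q}(x)$ is positive. Choose $\alpha_q\in\{0,1\}$ so that this function vanishes at $x':=z+\sum_i\alpha_iv_i$.

Then $g_j(x')\le g_j(x)$ for $j\le N$, so $F(x')\le_{K'}^lF(x)$. However, $x\not\preceq x'$ by Lemma 5.1(i). Thus $\mathrm{He3}_l(F,S,\mathbb R^2_+)=\emptyset$. ∎

*Example 5.1* Apply Lemma 5.1 to $S=[0,1]^n$, $g_{2i-1}(x)=x_i$ and $g_{2i}(x)=1-x_i$. The resulting map is semialgebraic, every point is minimal, and all classes are singletons.

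Let $x_0\in\operatorname{int}S$, and let $B\subset F(x_0)$ have fewer than $2n$ points. Some $\Gamma_j$ misses $B$. Change one coordinate of $x_0$ slightly, so that only $g_j$ increases. The new point $x$ satisfies $B\subset F(x)$ and $x_0\not\preceq x$. So $2n$ cannot be lowered in Theorem 5.1 or in Theorem 4.2(ii), even with two criteria.

## 6 Dilating cones in Banach spaces

Condition (1) allows arbitrary dilating cones to replace the cones $K_\eta$ in Definition 3.1 and in the strict notions of [15]. Its sufficiency for this purpose, and its validity when $\Theta$ is compact, were noted in [15, Proposition 3.3 and Remark 3.3]. The question of when it holds in infinite dimensions was left open there. The theorems of James, Grothendieck and Eberlein–Šmulian used below can be found in [8].

**Theorem 6.1** *Let $Y$ be a Banach space, and let $\Theta$ be any base of $K$. Then (1) holds if and only if $K$ has a compact base. The "if" part does not require completeness.*

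*Proof* Suppose that $K$ has a compact base, and let $K'\in\mathcal H_K$. The unit vectors of $K$ form a compact subset of $\operatorname{int}K'$. So there is $a\in(0,1)$ with $y+2a\|y\|\bar{\mathbb B}\subset K'$ for all $y\in K$. For $\eta=a\delta$ we get $\operatorname{cl}(\Theta+\eta\bar{\mathbb B})\subset K'$, and hence $K_\eta\subset K'$.

Now suppose that $K$ has no compact base. Fix $f\in K^\Delta$, and consider the closed base $\Theta_f:=\{y\in K:f(y)=1\}$. We construct a bounded sequence $(h_j)$ in $K^+$ such that
$$\inf_{y\in K,\ \|y\|=1}h_j(y)=0\ \text{ for all }j,\qquad\lim_jh_j(y)>0\ \text{ for all }y\in K\setminus\{0\}. \tag{6}$$

If $\Theta_f$ is unbounded, take $h_j=f$.

If $\Theta_f$ is bounded but not weakly compact, James's theorem gives $g\in Y^*$ that does not attain its infimum on $\Theta_f$. Take $h_j=g-(\inf_{\Theta_f}g)f$.

Suppose finally that $\Theta_f$ is weakly compact. Consider the restrictions to $\Theta_f$ of the functionals in the dual unit ball. They form a bounded, pointwise compact set of weakly continuous functions. By the theorems of Grothendieck and Eberlein–Šmulian, each sequence in this set has a pointwise convergent subsequence. The set is not totally bounded in the uniform norm. Otherwise, finitely many functionals would determine distances in $\Theta_f$ up to any prescribed error, and $\Theta_f$ would be compact.

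So there is a uniformly separated sequence of these functionals that converges pointwise on $\Theta_f$. Take consecutive differences, change signs if necessary, and rescale. We obtain a bounded sequence $(e_j)$ in $Y^*$ with $e_j\to0$ pointwise on $\Theta_f$ and $\max_{\Theta_f}e_j=1$. Then $h_j=f-e_j$ satisfies (6).

Choose a unit vector $y_j\in K$ with $h_j(y_j)\le1/(2j)$. Apply the Brøndsted–Rockafellar theorem [3] to the indicator function of $K$. It gives $h_j'\in K^+$, with $\|h_j'-h_j\|\le1/j$, that vanishes at a point of $K$ within distance $1/2$ of $y_j$. That point is nonzero, so $h_j'(\theta_j)=0$ for some $\theta_j\in\Theta$.

Choose $\varepsilon_j\in(0,1]$ with $\varepsilon_jf(\theta_j)\to0$, and define
$$q(y):=\inf_j\big(h_j'(y)+\varepsilon_jf(y)\big).$$
This function is Lipschitz, positively homogeneous and superadditive. By (6), it is positive on $K\setminus\{0\}$. Hence $K':=\{q>0\}\cup\{0\}$ belongs to $\mathcal H_K$.

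Fix a unit vector $u\in K$. If $K_\eta\subset K'$, then $q(\theta_j-\eta u)\ge0$, and so
$$\varepsilon_jf(\theta_j)\ge q(\theta_j)\ge\eta\,q(u)>0\quad\text{for all }j.$$
This is impossible. Therefore (1) fails. ∎

## 7 Conclusions

Density separates the notions of Henig proper solution proposed in [15]. For maps with a compact graph, $\mathrm{He2}_l$ is always dense, but it tolerates the ties created by dilation. The strict notion can be empty even for a convex semialgebraic problem in one variable. The notion $\mathrm{He3}_l$ excludes the anomalous competitors, and it is dense for o-minimal problems and for cone-convex problems in finitely many variables. In both cases, the approximating solutions can be certified by finitely many image points. Theorems 4.1 and 5.2 give the exact range of this conclusion among structures on the real field and among compact convex feasible sets.

We have not treated objective maps with a noncompact graph, other set relations, or the converse part of Theorem 6.1 in incomplete spaces.

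## References

1. Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games II, pp. 87–91. Princeton University Press, Princeton (1953)
2. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Amer. Math. Soc. 338, 105–122 (1993)
3. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. 16, 605–611 (1965)
4. Daniilidis, A., De Bernardi, C.A., Miglierina, E.: ABB theorems: results and limitations in infinite dimensions. arXiv:2407.10509 (2024)
5. Davis, C.: Theory of positive linear dependence. Amer. J. Math. 76, 733–746 (1954)
6. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497–540 (1996)
7. Eichfelder, G., Quintana, E., Rocktäschel, S.: A vectorization scheme for nonconvex set optimization problems. SIAM J. Optim. 32, 1184–1209 (2022). arXiv:2107.12274
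8. Fabian, M., Habala, P., Hájek, P., Montesinos, V., Zizler, V.: Banach Space Theory. Springer, New York (2011)
9. Fornasiero, A., Hieronymi, P., Walsberg, E.: How to avoid a compact set. Adv. Math. 317, 758–785 (2017)
10. García-Castaño, F., Melguizo-Padial, M.Á.: Existence and density theorems of Henig global proper efficient points. arXiv:2401.10103 (2024)
11. Henig, M.I.: Proper efficiency with respect to cones. J. Optim. Theory Appl. 36, 387–407 (1982)
12. Hieronymi, P., Miller, C.: Metric dimensions and tameness in expansions of the real field. Trans. Amer. Math. Soc. 373, 849–874 (2020)
13. Hieronymi, P., Walsberg, E.: Interpreting the monadic second order theory of one successor in expansions of the real line. Israel J. Math. 224, 39–55 (2018)
14. Hieronymi, P., Walsberg, E.: Fractals and the monadic second order theory of one successor. arXiv:1901.03273 (2019)
15. Huerga, L., Jiménez, B., Novo, V.: New notions of proper efficiency in set optimization with the set criterion. J. Optim. Theory Appl. 195, 878–902 (2022)
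16. Huerga, L., Miglierina, E., Molho, E., Novo, V.: On proper minimality in set optimization. Optim. Lett. (2023). doi:10.1007/s11590-023-02005-9
17. Kuroiwa, D.: The natural criteria in set-valued optimization. Surikaisekikenkyusho Kokyuroku 1031, 85–90 (1998)
18. Redheffer, R.M.: The theorems of Bony and Brezis on flow-invariant sets. Amer. Math. Monthly 79, 740–747 (1972)
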